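\documentclass[11pt, letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,portrait,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{obs}{Observation}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Instance-Optimal Confidence Regions for the Multinomial Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Malloy, Tripathy and Nowak showed that level-set confidence regions for a distribution on $k$ categories, built from $n$ samples, minimize volume averaged over all outcomes. This paper strengthens the guarantee from one average to individual parameters. We construct a region with guaranteed coverage whose average volume is within a factor $1+e^{-\sqrt k}$ of the minimum. If $k\to\infty$ and $n=o(k^3)$, it also matches, up to a factor $1+o(1)$ in volume radius, the best label-symmetric region tailored to the true parameter. This holds simultaneously for all parameters with entries at least $k^{-2}$. No region has this property unless $n=o(k^3)$. For larger $n$ the factor is at most $\sqrt e+o(1)$, which is best possible when $n/k^3\to\infty$. At the uniform distribution, for $k\log k\ll n\ll k^3$, every exact minimizer of average volume has $e^{k/2-o(k)}$ times the expected volume of the new region, or more.
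\end{abstract}

\section{Introduction}

This paper gives a confidence region for the multinomial parameter that is nearly as small as possible at individual parameters, as well as on average.

Let $X$ be the vector of counts in $n$ independent draws from an unknown distribution on $k$ categories. A confidence region at level $1-\delta$ assigns to each count vector $x$ a Borel subset $\cC(x)$ of the simplex $\Delta_k$, in such a way that
\begin{equation}\label{eq:cover}
\PP_p\big(p\in\cC(X)\big)\ge 1-\delta\qquad\text{for all }p\in\Delta_k .
\end{equation}

For $k=2$, the regions of least total length are due to Sterne \cite{sterne} and Crow \cite{crow}. Chafa\"i and Concordet \cite{chafai} introduced \emph{level-set} regions for general $k$. The main theorem of Malloy, Tripathy and Nowak \cite{mtn} says that, with ties broken, these minimize $\sum_x\vol(\cC(x))$. Later work treats their geometry and computation \cite{lin22,lin26,resin}. The theorem controls one sum of $\binom{n+k-1}{k-1}$ terms. For large $k$, the outcomes that occur under a given parameter may contribute almost nothing to that sum.

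Classical theory supplies an optimal region for any one parameter or prior \cite{pratt,bch} and characterizes minimax regions \cite{ehs}, but the region changes with the criterion. For a normal mean, Tseng and Brown \cite{tseng} improve on the usual ball with an empirical Bayes choice of tests. For the multinomial, Painsky and Gilberg \cite{pg} recently gave rectangular regions that are close to the best rectangle centered at the empirical frequencies, at each interior parameter. Their coverage and comparison are asymptotic in $n$ for fixed $k$. We know of no earlier result comparing one multinomial region, at all parameters at once, with competitors of arbitrary shape.

We compare with an oracle that knows the parameter up to a relabeling of the categories and must still satisfy \eqref{eq:cover}. This benchmark is borrowed from compound decision theory and competitive distribution estimation \cite{robbins,gr,os,hnsw}, where it is used for point estimates. There are three results.
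\begin{enumerate}
\item[\emph{i)}] Theorem \ref{thm:main} localizes the theorem of \cite{mtn}, for all $n$ and $k$. A single region has nearly minimal total volume, and its total volume over \emph{any} set of outcomes is at most twice that of any competitor over a neighborhood of the set.
\item[\emph{ii)}] Theorem \ref{thm:inst} turns this into a finite-sample comparison with the oracle at each parameter.
\item[\emph{iii)}] Theorem \ref{thm:sharp} shows that the oracle's volume radius can be matched exactly when $n=o(k^3)$, and that the price is $\sqrt e$ when $n\gg k^3$. The regions of \cite{mtn} already pay this price when $n\gg k\log k$.
\end{enumerate}

The construction rests on the fact that sorted counts fluctuate much less than labeled counts. We spend a tiny part of the error probability on rejecting $p$ when the sorted counts are atypical for $p$, and apply the level-set rule to the remaining outcomes. A label-symmetric weight that varies slowly is nearly constant on those outcomes. Minimizing their number therefore nearly minimizes all such weights at once.

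\section{Preliminaries}

Let $n\ge1$, $k\ge2$ and $0<\delta<1$. We identify an empirical distribution with its count vector, call it an \emph{outcome}, and write $\Delta_{k,n}$ for the set of outcomes. All regions below satisfy \eqref{eq:cover}. Lebesgue measure in any $k-1$ coordinates of $\Delta_k$ is $\vol$, and $u$ is the uniform distribution. Square roots of vectors are taken entrywise, $\|\cdot\|$ is the Euclidean norm, and $\sigma$ ranges over permutations of the coordinates. The letter $C$ denotes absolute constants. Put
\[
\dist(x,y)=\min_\sigma\|\sqrt x-\sqrt{\sigma y}\| .
\]

\begin{obs}[\cite{ghosh,pratt,mtn}]
The covering collection $\cS(p)=\{x:p\in\cC(x)\}$ determines $\cC$, and \eqref{eq:cover} says that $\PP_p(\cS(p))\ge1-\delta$. For any finite Borel measure $\mu$ and any weights $w\ge0$,
\begin{equation}\label{eq:fubini}
\sum_x w(x)\,\mu(\cC(x))=\int\sum_{x\in\cS(p)}w(x)\,d\mu(p).
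\end{equation}
\end{obs}

Given $p$, list the outcomes by decreasing probability $\pi_1\ge\pi_2\ge\cdots$, breaking ties lexicographically. Let $Q_m=\pi_1+\dots+\pi_m$, and let $N(p)$ be the least $m$ with $Q_m\ge1-\delta$. By \eqref{eq:fubini}, a region minimizes average volume exactly when $|\cS(p)|=N(p)$ for almost every $p$. This is the result of \cite{mtn}, and we write $\cC^\star$ for any such region.

Next we define the test of the sorted counts. Let $\lambda=np$, and let $Y$ have independent Poisson$(\lambda_i)$ coordinates. Group the categories into blocks $I_j=\{i:\lfloor\sqrt{\lambda_i}\rfloor=j\}$, $j\ge0$. For $i\in I_j$ let $r_i(x)=(\sqrt{x_i}-j)\,|\sqrt{x_i}-j|$, which lies in $[-n,n]$ when $x$ is an outcome. Set
\[
c_j(t,x)=\big|\{i\in I_j:r_i(x)>t\}\big|,\qquad
F_p(x)=\sum_j\int_{-n}^{n}\big|c_j(t,x)-\EE c_j(t,Y)\big|\,dt .
\]
Fix a tolerance $\gamma\in(0,1]$ and put
\begin{equation}\label{eq:rho}
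\varepsilon=\frac{\gamma\,\delta(1-\delta)}{8(n+k)},\qquad \ell=\log\frac1\varepsilon,\qquad
\rho^2=400\Big((nk)^{1/4}+\sqrt{k\ell}+\ell\Big).
\end{equation}

\begin{defi} Screened level-set region.
Let $t_p$ be the least number with $\PP_p(F_p(X)\le t_p)\ge1-\varepsilon$, and let $\cT(p)=\{x:F_p(x)\le t_p\}$. Form $\cS^\circ(p)$ by taking the members of $\cT(p)$, in the order above, until their probability reaches $1-\delta$. Define $\cC^\circ(x)=\{p:x\in\cS^\circ(p)\}$.
\end{defi}

\begin{obs}\label{obs:sym}
The region $\cC^\circ$ satisfies \eqref{eq:cover} by construction. Only the tie-breaking depends on the labels, and ties occur for a null set of $p$. Hence $\vol(\cC^\circ(\sigma x))=\vol(\cC^\circ(x))$.
\end{obs}

We need two facts about this construction. The first says that $\cT(p)$ has small diameter. Its proof uses the usual formula for transport distance on the line \cite{bl} and the symmetrized martingale bound of \cite{kont}.

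\begin{prop}\label{prop:diam}
For every $p$ we have $t_p\le\rho^2/4$. If outcomes $x,y$ satisfy $F_p(x),F_p(y)\le\rho^2/4$, then $\dist(x,y)\le\rho$ and $\|\sqrt x-\sqrt{np}\|^2\le26k+\rho^2$.
\end{prop}

\begin{proof}
Let $d(a,b)=a\log(a/b)-a+b$. The inequality $\log z\le z-1$ gives
\begin{equation}\label{eq:d}
(\sqrt a-\sqrt b)^2\le d(a,b)\le (a-b)^2/b .
\end{equation}
The Poisson Chernoff bound then gives $\PP(|\sqrt{Y_i}-\sqrt{\lambda_i}|\ge a)\le2e^{-a^2}$. Since $|r_i(Y)|\le2(\sqrt{Y_i}-\sqrt{\lambda_i})^2+2$, we have $\PP(|r_i(Y)|\ge t)\le6e^{-t/2}$. With $k_j=|I_j|$, it follows that
\[
\EE|r_i(Y)|\le12,\qquad \EE e^{|r_i(Y)|/4}\le7,\qquad \Var c_j(t,Y)\le6k_je^{-|t|/2}.
\]
Now $\sum_jk_j=k$ and $\sum_jj^2k_j\le n$. Apply Cauchy--Schwarz separately to $j<J$ and $j\ge J$, where $J=\lceil\sqrt{n/k}\rceil$:
\[
\EE F_p(Y)\le8\sqrt6\sum_j\sqrt{k_j}\le8\sqrt6\big(\sqrt{Jk}+\sqrt{2n/J}\big)\le20\sqrt k+48(nk)^{1/4}.
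\]

The function $F_p$ is $1$-Lipschitz in each $r_i$. Let $r_i'$ be an independent copy of $r_i=r_i(Y)$, and let $0\le\theta\le1/4$. By Jensen's inequality and symmetry, the conditional moment generating function of the $i$th Doob increment of $F_p(Y)$ is at most
\[
\EE\cosh(\theta(r_i-r_i'))\le1+16\theta^2\,\EE\cosh((r_i-r_i')/4)\le e^{800\theta^2}.
\]
Chernoff's bound gives $\PP\big(F_p(Y)>\EE F_p(Y)+80\sqrt{k\ell}+16\ell\big)\le\varepsilon^2$. The law of $Y$ given $\sum_iY_i=n$ is $\PP_p$, and this condition has probability at least $1/(e\sqrt n)\ge\varepsilon$. Hence $t_p\le\rho^2/4$.

Within each block, match the values $r_i(x)$ and $r_i(y)$ in sorted order. The absolute differences sum to $\sum_j\int|c_j(t,x)-c_j(t,y)|\,dt\le\rho^2/2$. Since $(a-b)^2\le2\big|a|a|-b|b|\big|$ for real $a,b$, we get $\dist(x,y)\le\rho$. Finally, writing $\sum_i|r_i|$ as an integral of the counts $c_j$ gives $\sum_i|r_i(x)|\le12k+F_p(x)$, and $\|\sqrt x-\sqrt\lambda\|^2\le2\sum_i|r_i(x)|+2k$.
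\end{proof}

The second fact shows that $N(p)$ is stable under small changes of the level.

\begin{prop}\label{prop:iso}
For every $p$ and $1\le m<|\Delta_{k,n}|$, we have $Q_m(1-Q_m)\le(n+k)\,m\,\pi_{m+1}$.
\end{prop}

\begin{proof}
Let $A$ consist of the first $m$ outcomes. Obtain $X'$ from $X$ by redrawing a uniformly chosen one of the $n$ samples. The pair is exchangeable, so the Efron--Stein inequality \cite{blm} for the indicator of $A$ gives $Q_m(1-Q_m)\le n\,\PP(X\notin A,X'\in A)$. An outcome $x\in A$ can be entered only from outcomes $x+e_i-e_j$, with transition probability $(x_i+1)p_j/n$. These numbers sum over $i,j$ to at most $(n+k)/n$. Each outcome outside $A$ has probability at most $\pi_{m+1}$, so summing over $x\in A$ proves the claim.
\end{proof}

\section{Results}

We begin with the local form of average optimality. For weights $w\ge0$ on the outcomes, let $w^\rho(y)=\max\{w(x):\dist(x,y)\le\rho\}$.

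\begin{thm}\label{thm:main}
For all $n,k,\delta,\gamma$, every finite Borel measure $\mu$ on $\Delta_k$ and every confidence region $\cC$,
\begin{equation}\label{eq:avg}
\sum_x\mu(\cC^\circ(x))\le(1+\gamma)\sum_x\mu(\cC(x)).
\end{equation}
Moreover, for all weights $w\ge0$,
\begin{equation}\label{eq:local}
\sum_xw(x)\,\mu(\cC^\circ(x))\le2\sum_xw^\rho(x)\,\mu(\cC(x)).
\end{equation}
\end{thm}

\begin{proof}
Fix $p$, and let $M$ be least with $Q_M\ge1-\delta+\varepsilon$. Those of the first $M$ outcomes that lie in $\cT(p)$ have probability at least $1-\delta$, so $|\cS^\circ(p)|\le M$.

Suppose $Q_m\ge1-\delta-\varepsilon$. For $m\le j<M$ we have $|Q_j-(1-\delta)|\le\varepsilon$, so $Q_j(1-Q_j)\ge\delta(1-\delta)/2$. Proposition \ref{prop:iso} gives
\begin{equation}\label{eq:step}
\pi_{j+1}\ge\frac{4\varepsilon}{\gamma j}\qquad(m\le j<M).
\end{equation}
If $m<M$, summing yields $2\varepsilon\ge Q_{M-1}-Q_m\ge(4\varepsilon/\gamma)\log((M-1)/m)$. Thus in all cases
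\begin{equation}\label{eq:M}
M\le1+e^{\gamma/2}m .
\end{equation}

Take $m=N=N(p)$. If $M=N$, or if the first $N$ outcomes all lie in $\cT(p)$, then $|\cS^\circ(p)|=N$. Otherwise $\pi_{N+1}\le\pi_N\le\varepsilon$, and \eqref{eq:step} gives $1\le\gamma N/4$. Then $M\le(\gamma/4+e^{\gamma/2})N\le(1+\gamma)N$. So $|\cS^\circ(p)|\le(1+\gamma)N\le(1+\gamma)|\cS(p)|$, and \eqref{eq:fubini} gives \eqref{eq:avg}.

Now take $m=|\cS(p)\cap\cT(p)|$. This set has probability at least $1-\delta-\varepsilon$, so \eqref{eq:M} applies and gives $M-1<2m$. Hence $|\cS^\circ(p)|\le2m$. By Proposition \ref{prop:diam}, $w(x)\le w^\rho(y)$ for all $x,y\in\cT(p)$. Therefore
\[
\sum_{x\in\cS^\circ(p)}w(x)\le2m\max_{x\in\cT(p)}w(x)\le2\sum_{y\in\cS(p)}w^\rho(y),
\]
and \eqref{eq:fubini} gives \eqref{eq:local}.
\end{proof}

When $\gamma<1/|\Delta_{k,n}|$, the proof gives $|\cS^\circ(p)|=N(p)$, which is the exact optimality of \cite{mtn}. Inequality \eqref{eq:local} is the gain from allowing a larger $\gamma$. For scale, two independent outcomes from $u$ with $n\ge k$ have $\|\sqrt x-\sqrt y\|^2$ of order $k$. In contrast, $\rho^2=o(k)$ when $n=o(k^3)$ and $\ell=o(k)$.

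\subsection{Expected Volume at Each Parameter}

Define the expected volume at $q$, and the oracle's expected volume, by
\[
R(\cC,q)=\EE_q\vol(\cC(X)),\qquad R^\star(q)=\inf_{\cC}\frac1{k!}\sum_\sigma R(\cC,\sigma q).
\]
The infimum is taken separately for each $q$. Every label-symmetric region, meaning one with $\cC(\sigma x)=\sigma\cC(x)$, has $R(\cC,q)\ge R^\star(q)$.

\begin{thm}\label{thm:inst}
Let $\delta\le1/2$, let $q\in\Delta_k$ have smallest entry $q_{\min}>0$, and put $L=1+\log_+\frac{k}{nq_{\min}}$, where $\log_+=\max(\log,0)$. If $\rho^2L\le k$, then
\[
R^\star(q)\le R(\cC^\circ,q)\le\exp\big(C\rho\sqrt k\,L^{3/2}\big)\,R^\star(q).
\]
\end{thm}

\begin{proof}
The first inequality follows from Observation \ref{obs:sym}. For the second, put $\nu=nq$, $\theta=\rho\sqrt{L/k}\le1$ and $D(x,\nu)=\sum_id(x_i,\nu_i)$. Then
\begin{equation}\label{eq:g}
\PP_q(x)=g(x)e^{-D(x,\nu)},\qquad g(x)=\frac{n!\,e^n}{n^n}\prod_i\frac{x_i^{x_i}e^{-x_i}}{x_i!}.
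\end{equation}

\emph{Step 1: nearby outcomes have comparable probabilities.}
Let $\|\sqrt x-\sqrt y\|\le\rho$. Fix $i$ and write $a=x_i$, $b=y_i$, $h=|\sqrt a-\sqrt b|$. We claim that
\begin{equation}\label{eq:scalar}
d(b,\nu_i)\le(1+\theta)d(a,\nu_i)+24Lh^2/\theta .
\end{equation}
This is clear if $a=b=0$. If $a>0$ and $b\le(1+\theta)a$, let $z=a-(b-a)/\theta\ge0$. Expanding both sides shows that
\[
d(b,\nu_i)+\theta d(z,\nu_i)=(1+\theta)d(a,\nu_i)+d(b,a)+\theta d(z,a).
\]
By \eqref{eq:d}, the last two terms total at most $(1+1/\theta)(b-a)^2/a\le12h^2/\theta$, which gives \eqref{eq:scalar}. If instead $b>(1+\theta)a$, then $b-a\ge\theta b/2$ and $(b-a)^2\le4bh^2$. Hence $b-a\le8h^2/\theta$ and $b\le16h^2/\theta^2\le16k$. By convexity,
\[
d(b,\nu_i)-d(a,\nu_i)\le(b-a)\log(b/\nu_i)\le(8h^2/\theta)\cdot3L,
\]
which again gives \eqref{eq:scalar}.

Summing over $i$ gives $D(y,\nu)\le(1+\theta)D(x,\nu)+24\theta k$. Raising a count from $j$ to $j+1$ changes the logarithm of its factor in $g$ by at most $1/(j+1)\le2(\sqrt{j+1}-\sqrt j)$. So $|\log g(x)-\log g(y)|\le2\rho\sqrt k\le2\theta k$. For any $\Lambda>0$, we conclude that
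\[
\PP_q(x)\le e^{(\Lambda+26)\theta k}\,\PP_q(y)\qquad\text{if }D(x,\nu)\le\Lambda k .
\]
The same holds for each $\sigma q$. Thus the symmetric weight $w(x)=\frac1{k!}\sum_\sigma\PP_{\sigma q}(x)\mathbf 1\{D(x,\sigma\nu)\le\Lambda k\}$ satisfies $w^\rho(y)\le e^{(\Lambda+26)\theta k}\frac1{k!}\sum_\sigma\PP_{\sigma q}(y)$. By \eqref{eq:local} and Observation \ref{obs:sym},
\begin{equation}\label{eq:bulk}
\EE_q\big[\vol(\cC^\circ(X));\,D(X,\nu)\le\Lambda k\big]\le2e^{(\Lambda+26)\theta k}R^\star(q).
\end{equation}

\emph{Step 2: the remaining outcomes.}
Assume $\nu_1$ is the largest entry, and let $V=n^{1-k}\prod_{i\ge2}\sqrt{1+\nu_i}$. By Proposition \ref{prop:diam}, every $p\in\cC^\circ(x)$ has $\|\sqrt x-\sqrt{np}\|^2\le27k$. So
\[
\vol(\cC^\circ(x))\le n^{1-k}e^{27k}\prod_{i\ge2}\int_0^\infty e^{-(\sqrt{x_i}-\sqrt t)^2}dt\le e^{Ck}n^{1-k}\prod_{i\ge2}\sqrt{1+x_i}.
\]
The factorial moments of the multinomial give, for any set $I$ of categories and any $c\ge0$,
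\begin{equation}\label{eq:mom}
\EE_q\prod_{i\in I}(X_i+c)\le\prod_{i\in I}(\nu_i+c).
\end{equation}
Agrawal \cite{agrawal} proved that $\EE_qe^{tD(X,\nu)}\le(1-t)^{-(k-1)}$ for $0\le t<1$. Hence $\PP_q(D(X,\nu)>\Lambda k)\le2^ke^{-\Lambda k/2}$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:tail}
\EE_q\big[\vol(\cC^\circ(X));\,D(X,\nu)>\Lambda k\big]\le e^{Ck-\Lambda k/4}\,V .
\end{equation}

\emph{Step 3: a rough lower bound for the oracle.}
Let $a_i=\min(\nu_i,\sqrt{\nu_i})$. Consider the vectors $p=(\nu+z)/n$ with $\sum_iz_i=0$, $|z_i|\le a_i$ for $i\ge2$, and $0\le z_1\le\sqrt n$. They lie in $\Delta_k$. If $z_2,\dots,z_k$ are independent and uniform on their intervals, then $z_1$ is symmetric with variance at most $n/3$. By Chebyshev's inequality, these $p$ therefore have volume at least
\[
\tfrac13n^{1-k}\prod_{i\ge2}2a_i\ge\tfrac13e^{-Lk}V .
\]
For each of them, \eqref{eq:d} gives $D(np,\nu)\le k-1+n/\nu_1\le2k$. For any covering collection, data processing gives $D(np,\nu)\ge\frac12\log(1/\PP_q(\cS(p)))-\log2$, so $\PP_q(\cS(p))\ge e^{-4k}/4$. By \eqref{eq:fubini}, every region has $R(\cC,q)\ge e^{-CLk}V$. The same bound holds at each $\sigma q$, so $R^\star(q)\ge e^{-CLk}V$.

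Take $\Lambda$ to be a large absolute multiple of $L$. Then \eqref{eq:tail} is at most $R^\star(q)$. Adding \eqref{eq:bulk} and using $\theta k\ge1$ completes the proof.
\end{proof}

\subsection{The Sharp Threshold}

In this subsection $\delta\le1/2$ is fixed, $\gamma=e^{-\sqrt k}$, and $k\to\infty$ with $n=n(k)$. Since the simplex has dimension $k-1$, we compare volume radii:
\[
\kappa(\cC)=\sup_{q:\ q_{\min}\ge k^{-2}}\left(\frac{R(\cC,q)}{R^\star(q)}\right)^{1/(k-1)}.
\]

\begin{thm}\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] If $n/k^3\to0$, then $\kappa(\cC^\circ)\to1$. For every sequence $n(k)$, $\limsup\kappa(\cC^\circ)\le\sqrt e$.
\item[(ii)] If $\liminf n/k^3>0$, every sequence of regions has $\liminf\kappa(\cC)>1$. If $n/k^3\to\infty$, every sequence has $\liminf\kappa(\cC)\ge\sqrt e$.
\item[(iii)] If $n/(k\log k)\to\infty$, all minimizers of average volume have $\liminf\kappa(\cC^\star)\ge\sqrt e$. If also $n/k^3\to0$, then $R(\cC^\star,u)\ge e^{k/2-o(k)}R(\cC^\circ,u)$.
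\end{enumerate}
\end{thm}

The proof uses four estimates in terms of
\[
G(q)=(2\pi e/n)^{(k-1)/2}\prod_{i=1}^k\sqrt{q_i},
\]
which is the volume of the usual $\chi^2$ ellipsoid up to a factor $e^{o(k)}$. For a vector $\lambda$ with sum $n$ we write $\PP_\lambda$ for $\PP_{\lambda/n}$.

We will also need a variance bound. Let $X\sim\PP_\lambda$, let $|v|^2=\sum_iv_i^2/a_i$ with $a_i>0$ and $\lambda_i\le2a_i$, and let $\Pi$ be an orthogonal projection for this norm. Then $\Pi(X-\lambda)$ is a sum of $n$ independent copies of a centered vector $\xi$, and its covariance $\Sigma$ has operator norm at most $2$. Expanding the square gives
\begin{equation}\label{eq:var}
\Var|\Pi(X-\lambda)|^2\le n\EE|\xi|^4+2\operatorname{tr}\Sigma^2\le16\sum_i\lambda_i/a_i^2+8k .
\end{equation}

\begin{prop}\label{prop:upper}
Uniformly in $n$ and $q\in\Delta_k$, we have $R(\cC^\circ,q)\le e^{O(\sqrt k)}G(q+3/n)$, where $3/n$ is added to each entry.
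\end{prop}

\begin{proof}
Let $\lambda=np$ and $a_i=\lambda_i+1$. By \eqref{eq:var} and Chebyshev's inequality, the set $A=\{x:|x-\lambda|^2\le k+\sqrt{48k/\delta}\}$ has probability at least $1-\delta/4$. Poisson summation gives $\sum_{j\in\mathbb Z}e^{-(j-\lambda_i)^2/(2a_i)}\le\sqrt{2\pi(a_i+1)}$. Omitting a coordinate $i_0$ with $\lambda_{i_0}\ge n/k$, we obtain
\[
|A|\le K(p):=e^{(k+\sqrt{48k/\delta})/2}\prod_{i\ne i_0}\sqrt{2\pi(\lambda_i+2)}\le e^{O(\sqrt k)}n^{k-1}G(p+2/n).
\]
So the outcomes with $\PP_p(x)<\delta/(4K(p))$ have total probability at most $\delta/2$. Since $\varepsilon\le\delta/2$, none of them enters $\cS^\circ(p)$. Thus
\[
\vol(\cC^\circ(x))\le\frac4\delta\int K(p)\PP_p(x)\,dp .
\]
As a function of $p$, $\PP_p(x)$ is the Dirichlet$(x+1)$ density times $n!/(n+k-1)!\le n^{1-k}$. Under that density $\EE\prod_{i\in I}np_i\le\prod_{i\in I}(x_i+1)$ for every $I$, so $\EE\prod_i(np_i+2)\le\prod_i(x_i+3)$. Jensen's inequality gives $\vol(\cC^\circ(x))\le e^{O(\sqrt k)}G((x+3)/n)$. Jensen's inequality and \eqref{eq:mom} finish the proof.
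\end{proof}

For the next two propositions let $\nu=nq$ satisfy $\nu_{\min}/\log k\to\infty$. Give $H=\{v:\sum_iv_i=0\}$ the norm $|v|^2=\sum_iv_i^2/\nu_i$. In any $k-1$ coordinates this form has determinant $n/\prod_i\nu_i$. Hence, if $d\lambda$ is Euclidean measure on $\nu+H$ for this norm and $p=\lambda/n$,
\begin{equation}\label{eq:jac}
dp=(2\pi e)^{-(k-1)/2}G(q)\,d\lambda .
\end{equation}
Let $\eta=(\log k/\nu_{\min})^{1/4}$, which tends to zero. Call $\lambda\in\nu+H$ \emph{close} if $\max_i|\lambda_i/\nu_i-1|=O(\eta)$. The estimates below are uniform once the implied constant is fixed. For close $\lambda$ and a close outcome $x$, the formulas of Taylor and Stirling give
\begin{equation}\label{eq:taylor}
D(x,\lambda)=(\tfrac12+o(1))|x-\lambda|^2,\qquad g(x)=\frac{e^{k/2+o(k)}}{n^{k-1}G(q)} .
\end{equation}
Let $\zeta$ be standard Gaussian in $H$, or let $\zeta=X-\lambda$ with $X\sim\PP_\lambda$ and $\lambda$ close. For an orthogonal projection $\Pi$ of $H$,
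\begin{equation}\label{eq:lln}
|\Pi\zeta|^2=\operatorname{rank}\Pi+o_P(k),\qquad\max_i|(\Pi\zeta)_i|/\nu_i=o_P(\eta).
\end{equation}
The Gaussian case is standard. In the other case, a unit vector $v\in H$ has
\[
\Var\langle\zeta,v\rangle=\min_c\sum_i\lambda_i(v_i/\nu_i-c)^2=1+o(1),
\]
so the first statement follows from \eqref{eq:var}. Each $(\Pi\zeta)_i/\sqrt{\nu_i}$ equals $\langle\zeta,v\rangle$ for some $v\in H$ with $|v|\le1$. This is a sum of independent centered terms bounded by $2/\sqrt{\nu_{\min}}$. By Bernstein's inequality and a union bound, the maximum over $i$ is $O_P(\sqrt{\log k})$, which gives the second statement.

\begin{prop}\label{prop:lower}
Let $E\subset H$ be a subspace of dimension $m$, where $m=0$ or $\liminf m/k>0$, and fix $b\ge1$. For any sequence of regions $\cC$ there are close $\nu'\in\nu+E$ with $|\nu'-\nu|^2\le(b^2+3)m$ and
\[
R(\cC,\nu'/n)\ge G(q)\exp\Big(-\frac{k-m}2-\frac{2m}{b^2}-o(k)\Big).
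\]
\end{prop}

\begin{proof}
Let $\Pi$ project onto $E$. Take independent standard Gaussian vectors $Z$ in $E^\perp\subset H$ and $Z',W$ in $E$. Put
\[
\lambda=\nu+Z+bZ',\qquad X\sim\PP_\lambda,\qquad\nu'=\nu+\Pi(X-\nu)+W,
\]
discarding the event, of vanishing probability, that $\lambda$ is not close. Let $U$ be the set of $\omega\in\nu+E$ with $|\omega-\nu|^2\le(b^2+3)m$ and $\max_i|\omega_i/\nu_i-1|\le\eta$. We have
\[
X-\nu'=Z+(I-\Pi)(X-\lambda)-W,\qquad\nu'-\nu=bZ'+\Pi(X-\lambda)+W .
\]
The cross terms in the squared norms have mean zero and variance $O(k)$. So by \eqref{eq:lln}, with probability tending to one, $\lambda$ and $X$ are close, $\nu'\in U$, and
\[
|X-\lambda|^2=k+o(k),\qquad|X-\nu'|^2=2k-m+o(k).
\]
Let $f$ be the density of $\lambda$, and $h$ the density of $\nu'$ given $X$. By \eqref{eq:g}, \eqref{eq:taylor} and \eqref{eq:lln}, with probability tending to one we also have
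\[
\frac{\PP_{\nu'}(X)}{\PP_\lambda(X)}=e^{-(k-m)/2+o(k)},\qquad f(\lambda)h(\nu'\mid X)=(2\pi e)^{-(k-1+m)/2}b^{-m}e^{o(k)}.
\]
Let $\mathcal E$ be the event that all of this holds and $\lambda/n\in\cC(X)$. Its probability is at least $1-\delta-o(1)$. A change of measure and \eqref{eq:jac} give
\[
\int_UR(\cC,\omega/n)\,d\omega\ge\frac{G(q)}{(2\pi e)^{(k-1)/2}}\,\EE\frac{\mathbf 1_{\mathcal E}\,\PP_{\nu'}(X)}{f(\lambda)\PP_\lambda(X)h(\nu'\mid X)}\ge G(q)(2\pi eb^2)^{m/2}e^{-(k-m)/2-o(k)} .
\]
For $m=0$, read the integral as evaluation at $\nu$ and take $h=1$. The measure of $U$ is at most $(2\pi e(b^2+3))^{m/2}$, so some point of $U$ satisfies the bound.
\end{proof}

\begin{prop}\label{prop:star}
Every sequence of minimizers of average volume has $R(\cC^\star,q)\ge e^{-o(k)}G(q)$.
\end{prop}

\begin{proof}
Put $K=n^{k-1}G(q)$, which is at least $e^k$ for large $k$. Let $\lambda$ be close and $X\sim\PP_\lambda$. By \eqref{eq:taylor} and \eqref{eq:lln}, $\PP_\lambda(X)=e^{o(k)}/K$ with probability tending to one. Hence $N(\lambda/n)\ge e^{-o(k)}K\ge2$. A covering collection of minimal size $N\ge2$ contains every outcome of probability at least $2/N$, since otherwise that outcome could replace its two least probable members.

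Fix $0<a<1$. Draw $X\sim\PP_q$ and put $\lambda=X+aW$, with $W$ an independent standard Gaussian in $H$. With probability tending to one, $\lambda$ is close and
\[
\PP_\lambda(X)=e^{(1-a^2)k/2+o(k)}/K\ge2/N(\lambda/n).
\]
Since $\lambda$ has a density, it follows that $\lambda/n\in\cC^\star(X)$ with probability tending to one. The density of $\lambda$ given $X$, at the sampled point, is $(2\pi ea^2)^{-(k-1)/2}e^{o_P(k)}$. By \eqref{eq:jac}, $R(\cC^\star,q)\ge a^ke^{-o(k)}G(q)$. Let $a\uparrow1$.
\end{proof}

The last estimate bounds the oracle from above. Following Pratt \cite{pratt}, we invert likelihood ratio tests against the target parameter. Here we must test against all its rearrangements together. Let $\Psi(z)=2\sum_{j\ge1}e^{-z^2(j-1/2)^2/2}$, with $\Psi(\infty)=0$.

\begin{prop}\label{prop:oracle}
Let $\nu,\nu'\in n\Delta_k$, and suppose that unequal entries of $\sqrt\nu$ differ by at least $A\in(0,\infty]$. Suppose also that $\nu'_{\min}\to\infty$, that $\nu'_i=\nu'_j$ whenever $\nu_i=\nu_j$, and that $\|\sqrt{\nu'}-\sqrt\nu\|^2\le Kk$. Then for fixed $s\in(0,1/2]$,
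\[
\frac1k\log\frac{R^\star(\nu'/n)}{G(\nu'/n)}\le-\frac12+(K+2)s+\frac{\Psi(sA)}s+o(1).
\]
\end{prop}

\begin{proof}
Let $\phi(t)=((1-s)t+s-t^{1-s})/s$ and $D_s(\lambda,\omega)=\sum_i\omega_i\phi(\lambda_i/\omega_i)$. The numerator of $\phi$ is concave in $s$ and vanishes at $s=0$. Comparing with $s=1/2$ gives $D_s(\lambda,\omega)\ge\|\sqrt\lambda-\sqrt\omega\|^2$.

Let $\omega$ range over the distinct rearrangements of $\nu'$, and put $Z(\lambda)=\sum_\omega e^{-s^2D_s(\lambda,\omega)}$. The map $\sigma\nu\mapsto\sigma\nu'$ is well defined and onto, and $\|\sqrt\lambda-\sqrt{\sigma\nu'}\|^2\ge\frac12\|\sqrt\lambda-\sqrt{\sigma\nu}\|^2-Kk$. So, with $v$ ranging over the distinct entries of $\sqrt\nu$,
\begin{equation}\label{eq:Z}
Z(\lambda)\le e^{s^2Kk}\prod_i\sum_ve^{-s^2(\sqrt{\lambda_i}-v)^2/2}\le e^{s^2Kk}(1+\Psi(sA))^k .
\end{equation}

Set $\tau_\omega=(1-s)D_s(\lambda,\omega)-s^{-1}\log(Z(\lambda)/\delta)$ and
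\[
\cS(\lambda/n)=\{x:\PP_\omega(x)\le e^{-\tau_\omega}\PP_\lambda(x)\text{ for all }\omega\}.
\]
We have $\EE_\lambda(\PP_\omega(X)/\PP_\lambda(X))^s=(\frac1n\sum_i\lambda_i^{1-s}\omega_i^s)^n\le e^{-sD_s(\lambda,\omega)}$. By Markov's inequality, the condition for $\omega$ fails with probability at most $\delta e^{-s^2D_s(\lambda,\omega)}/Z(\lambda)$. These bounds sum to $\delta$, so $\cS$ defines a confidence region $\cC$. Also $\PP_\omega(\cS(\lambda/n))\le e^{-\tau_\omega}$, so \eqref{eq:fubini} gives
\[
R(\cC,\omega/n)\le\big(\sup Z/\delta\big)^{1/s}\int e^{-(1-s)D_s(np,\omega)}\,dp .
\]
Drop from $D_s$ the term of the largest $\omega_i$, which is at least $n/k$, and integrate each other coordinate $np_i$ over $(0,\infty)$. The function $\phi$ is convex, with $\phi(1)=\phi'(1)=0$ and $\phi''(1)=1-s$. By Laplace's method each coordinate contributes $(1+o(1))\sqrt{2\pi\omega_i}/(1-s)$. The integral is therefore at most $G(\nu'/n)e^{-k/2+2sk+o(k)}$. Together with \eqref{eq:Z}, this proves the claim.
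\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(i) Suppose $t=n/k^3\to0$. Then $\ell=O(\sqrt k)$ and $\rho^2/k=O(t^{1/4}+k^{-1/4})$. For $q_{\min}\ge k^{-2}$ we have $L\le1+\log(1/t)\le1+3\log k$. So $\rho^2L^3/k\to0$ uniformly, and Theorem \ref{thm:inst} gives $\kappa(\cC^\circ)\to1$.

For the second claim we may now pass to a subsequence with $n\ge ck^3$ for some $c>0$. Any sequence with $q_{\min}\ge k^{-2}$ has $\nu_{\min}\ge ck$. Proposition \ref{prop:upper} gives $R(\cC^\circ,q)\le e^{o(k)}G(q)$. Proposition \ref{prop:lower} with $m=0$, applied to the rearrangements of $q$, gives $R^\star(q)\ge e^{-k/2-o(k)}G(q)$.

(ii) Let $m=k-1$, or let $m=\lfloor ak\rfloor$ with $0<a\le1/9$ fixed. Put $A=\sqrt{n/(8m^3)}$ and $\nu_i=(m+i)^2A^2$ for $i\le m$. These entries sum to at most $n/2$. Give the other $k-m$ entries a common value $\nu_*$ that brings the total to $n$. In the first case $\sqrt{\nu_*}\ge(2m+1)A$ for large $k$, and in the second $\sqrt{\nu_*}\le mA$. So unequal entries of $\sqrt\nu$ differ by at least $A$. Also $\nu_{\min}\ge n/(8k)$.

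Apply Proposition \ref{prop:lower} with $E=\{v\in H:v_{m+1}=\dots=v_k\}$. The resulting $\nu'$ satisfies the hypotheses of Proposition \ref{prop:oracle} with $K=b^2+3$, because $\|\sqrt{\nu'}-\sqrt\nu\|\le|\nu'-\nu|$. Since $\nu'$ is close, $G(\nu'/n)=e^{o(k)}G(\nu/n)$, and $\nu'_{\min}/n\ge k^{-2}$ for large $k$. Hence
\[
\log\kappa(\cC)\ge\frac mk\Big(\frac12-\frac2{b^2}\Big)-(b^2+5)s-\frac{\Psi(sA)}s-o(1).
\]
If $n/k^3\to\infty$, take $m=k-1$, so that $A\to\infty$. Letting $k\to\infty$, then $s\to0$, then $b\to\infty$ gives $\liminf\log\kappa(\cC)\ge1/2$. If $n\ge ck^3$, take $m=\lfloor ak\rfloor$, $b=4$ and $s=a^{5/4}$. The lower limit is then at least
\[
\tfrac38a-21a^{5/4}-a^{-5/4}\Psi\big(\sqrt{c/8}\,a^{-1/4}\big),
\]
which is positive for small $a$.

(iii) Apply Proposition \ref{prop:oracle} with $\nu=\nu'=nu$, $K=0$ and $A=\infty$, and let $s\to0$. This gives $R^\star(u)\le e^{-k/2+o(k)}G(u)$. Both claims now follow from Proposition \ref{prop:star} and part (i).
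\end{proof}

The same region is also asymptotically minimax over the whole simplex, at every sample size.

\begin{cor}
For every sequence $n(k)$,
\[
\sup_{q\in\Delta_k}R(\cC^\circ,q)\le e^{o(k)}\inf_{\cC}\sup_{q\in\Delta_k}R(\cC,q).
\]
\end{cor}

\begin{proof}
Suppose $n\le k^{5/2}$. Given $q$, let $\tilde q=(1-\frac1{2n})q+\frac1{2n}u$. Then $\PP_q\le2\PP_{\tilde q}$, and $L=O(\log k)$ at $\tilde q$. Theorem \ref{thm:inst} gives $R(\cC^\circ,q)\le e^{o(k)}R^\star(\tilde q)$ uniformly, and $R^\star(\tilde q)$ is at most the minimax value.

Suppose $n>k^{5/2}$. Proposition \ref{prop:upper} and the AM--GM inequality give $\sup_qR(\cC^\circ,q)\le e^{o(k)}G(u)$. Proposition \ref{prop:lower}, with $q=u$, $E=H$ and $b$ arbitrarily large, gives the matching lower bound.
\end{proof}

\section{Discussion and Extensions}

\subsection{Relationship to Level-Set Regions}

With $\gamma=e^{-\sqrt k}$, the average volumes of $\cC^\circ$ and $\cC^\star$ differ by a factor of at most $1+e^{-\sqrt k}$. For $k\log k\ll n\ll k^3$, their expected volumes at $u$ differ exponentially. Since $G(u)$ is proportional to $n^{-(k-1)/2}$, the proof of Theorem \ref{thm:sharp}(iii) also compares sample sizes. For any fixed $c<e$, the region $\cC^\star$ with $cn$ samples has larger expected volume at $u$ than $\cC^\circ$ with $n$ samples, once $k$ is large. Savings at one point chosen in advance are known for the normal mean \cite{pratt,bch}. The region $\cC^\circ$ obtains them without choosing a point.

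\subsection{Parameters Near the Boundary}

Theorem \ref{thm:inst} reaches much further than the condition $q_{\min}\ge k^{-2}$. Keep $\gamma=e^{-\sqrt k}$, and let $n\le k^{3-a}$ with $0<a\le1$. Then $\rho^2/k=O(k^{-a/4})$, so $R(\cC^\circ,q)\le e^{o(k)}R^\star(q)$ uniformly over $q_{\min}\ge\exp(-k^{a/13})$.

For an arbitrary $q\in\Delta_k$, put $\tilde q=(1-\beta)q+\beta u$ with $\beta=k\exp(-k^{a/13})$. Then $\PP_q\le(1+o(1))\PP_{\tilde q}$, so $R(\cC^\circ,q)\le e^{o(k)}R^\star(\tilde q)$. We do not claim a comparison with $R^\star(q)$ itself when $q$ has zero entries.

\subsection{Computation}

Testing membership in $\cC^\circ$ by enumeration takes time exponential in $k$, as it does for $\cC^\star$. A variant keeps Theorem \ref{thm:inst}, though not necessarily \eqref{eq:avg}, at polynomial cost. Let $s_p(x)=\frac1k\sum_i\lfloor-k\log\PP(Y_i=x_i)\rfloor$, and let $\tilde t_p$ be the least number with $\PP_p(s_p(X)\le\tilde t_p)\ge1-\delta+\varepsilon$. Define
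\[
\widetilde\cS(p)=\{x:F_p(x)\le\rho^2/4,\ s_p(x)\le\tilde t_p\}.
\]

\begin{prop}
The collections $\widetilde\cS(p)$ define a label-symmetric confidence region for which Theorem \ref{thm:inst} holds. Membership can be decided with a number of real arithmetic operations and elementary function evaluations that is polynomial in $n$, $k$ and $\ell$.
\end{prop}

\begin{proof}
Symmetry is clear, and coverage follows from Proposition \ref{prop:diam} and a union bound. Let $M$ be as in the proof of Theorem \ref{thm:main}. The quantity $s_p(x)+\log\PP_p(x)$ varies by at most $1$ over outcomes of positive probability. So each member of $\widetilde\cS(p)$ has probability at least $\pi_M/e$.

If $Q_{M-1}<(1-\delta)/2$, then $\pi_M>(1-\delta)/2$. Otherwise Proposition \ref{prop:iso} gives $\pi_M\ge\delta(1-\delta)/(4(n+k)M)$. In both cases $|\widetilde\cS(p)|\le e/\pi_M\le2M/\varepsilon$. Hence \eqref{eq:local} holds with $4/\varepsilon$ in place of $2$. In the proof of Theorem \ref{thm:inst} this factor is absorbed because $\ell\le\rho^2\le\rho\sqrt k$, and nothing else changes.

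The statistic $F_p(x)$ is a sum of at most $k$ integrals of step functions with $O(n)$ steps. The terms of $s_p$ are nonnegative multiples of $1/k$, and the bound on $\pi_M$ gives $\tilde t_p=O(k\log(n+1)+\ell)$. Dynamic programming over the categories computes the joint law of $(\sum_iY_i,s_p(Y))$ for totals up to $n$ and scores in this range. Conditioning on $\sum_iY_i=n$ gives $\tilde t_p$.
\end{proof}

\section{Summary}

Screening the sorted counts before applying the level-set rule keeps the average volume almost minimal and adds a local optimality property. For $n=o(k^3)$ the resulting region matches, in volume radius, an oracle that knows the parameter up to its labels. That range cannot be enlarged, and the worst factor $\sqrt e$ outside it cannot be reduced. The region is also asymptotically minimax in volume radius for every $n$.

The comparisons at individual parameters are informative for large $k$, and the constants have not been optimized. The best rate of convergence below the threshold, the exact price when $n$ is proportional to $k^3$, and the case of parameters with zero entries remain open.

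\end{document}
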